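# On the Replication Needed to Dispense with Spatial Random Effects for Binary and Count Areal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian multilevel areal data, Lin and Warren (2026) found a within-area sample size beyond which spatial and independent random effects give nearly the same conditional inference on a regression coefficient. They asked for its analogue for discrete outcomes. We answer this question for the marginal posteriors of Bernoulli, negative binomial and Poisson models, with $n$ areas and $m$ observations per area growing at any relative rate. In general no fixed amount of replication suffices, even without confounding. Under a Leroux prior on an irregular map, the sharp threshold for $m$ has order $n$ for Bernoulli and negative binomial outcomes, and order $n^{1/3}$ or $n^{1/5}$ for Poisson outcomes. Above it the two posteriors merge. Below it they separate completely, and the coverage of nonspatial intervals tends to zero. The dependence on $n$ disappears on homogeneous maps, and returns under strong dependence through the sum of cubed correlations. These results follow from one formula for the total variation distance between the posteriors, which can be estimated from the nonspatial fit.

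## 1. Introduction

Outcomes of individuals nested in geographic areas are usually analysed with area-level random intercepts. The analyst must then choose between independent intercepts and a spatial prior, such as a conditional autoregression (CAR).

Lin and Warren (2026) studied this choice for Gaussian outcomes. Holding the number $n$ of areas and the covariance parameters fixed, they compared the full conditional distributions of a slope and derived a within-area sample size $m$ above which these agree. For a covariate that varies within areas, their threshold stays bounded as a map of bounded degree grows. Their simulations with $n=100$ suggested similar behaviour for Bernoulli and negative binomial outcomes, and they left the theory for discrete outcomes open.

A related literature concerns independent random effects. Jiang et al. (2022) give precise asymptotics when their distribution is correctly specified. For a misspecified distribution, Neuhaus et al. (1992) and Heagerty and Kurland (2001) study bias at fixed $m$, and Ogden (2014) proves consistency as $n,m\to\infty$. Gao et al. (2026) obtain asymptotic normality without rate restrictions, assuming that the working score has mean zero. Proposition 1 below computes that mean, which is generally nonzero. The closest work is Arellano and Bonhomme (2009), who find the bias of order $1/m$ for independent units and treat inference when $n$ and $m$ are proportional. Our leading bias term for Bernoulli and negative binomial outcomes is a version of theirs. For Poisson outcomes that term vanishes, and the thresholds come from higher orders. None of these papers analyses the posterior under a spatial prior.

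This paper has three main results. First, we locate the nonspatial posterior given the realized intercepts, whatever their dependence (Theorem 1). Second, we prove a Bernstein–von Mises theorem under general Gaussian spatial priors with unknown hyperparameters. It shows that the distance between the two posteriors is $2\Phi(|\delta_n|/2)-1+o_p(1)$, where $\delta_n$ is an explicit measure of the non-normality of the realized intercepts (Theorem 2). Third, we derive the thresholds in Table 1, each of which is both necessary and sufficient (Theorem 3). Section 4 gives a correction that requires no spatial fit. Two technical arguments are in the appendices.

**Table 1.** Order of the replication threshold. The covariate has a common mean under C1 and area-specific means under C2. An entry 1 means that $m\to\infty$ suffices, however fast $n$ grows.

| Spatial prior | Bernoulli, negative binomial | Poisson, C2 | Poisson, C1 |
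|---|---|---|---|
| Leroux, homogeneous map | $1$ | $1$ | $1$ |
| Leroux, irregular map | $n$ | $n^{1/3}$ | $n^{1/5}$ |
| Scaled intrinsic CAR, square torus | $n/\log^3 n$ | $(n/\log^3 n)^{1/3}$ | $(n/\log^3 n)^{1/5}$ |

## 2. Multilevel model for discrete areal data

For $i\le n$ and $j\le m$, the responses $Y_{ij}$ are conditionally independent with log probability $l(y,\eta_{ij})$, where
$$\eta_{ij}=\alpha_i+\beta x_{ij},\qquad \alpha_i=\beta_0+\theta_i .$$
The family is Bernoulli with logit link, Poisson with log link, or negative binomial with log link and known size $r$. The information $w(\eta)=-E_\eta l''(Y,\eta)$ is respectively $e^\eta/(1+e^\eta)^2$, $e^\eta$ and $re^\eta/(r+e^\eta)$.

The covariate is $x_{ij}=u_i+d_{ij}$. The $u_i$ and the $d_{ij}$ are two iid families with finite moment generating functions, independent of each other and of all parameters and intercepts. We assume $\operatorname{Var}(d)>0$ and write $M(t)=Ee^{td}$ and $M_1=M'/M$. Extending the labels of Lin and Warren, design **C1** has $u_i=0$ and design **C2** has $\operatorname{Var}(u)>0$.

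In both models the regression coefficients have independent, centred, proper normal priors. The **nonspatial model** takes the $\alpha_i$ to be iid with the $\mathcal N(\mu,\tau^2)$ density $\pi_\varphi$, where $\varphi=(\mu,\tau^2)$ and $\tau^2$ has an inverse-gamma prior.

The **spatial model** takes $\theta$ to be centred Gaussian given a hyperparameter $\vartheta$, which has a fixed proper prior. Integrating out $\beta_0$ gives $\alpha\mid\vartheta\sim\mathcal N_n(0,C_n(\vartheta))$. The main example is the prior of Leroux et al. (2000),
$$\theta\sim\mathcal N_n\big(0,\ \tau_{sp}^2\{\rho\mathsf L+(1-\rho)\mathrm{Id}\}^{-1}\big),$$
where $\mathsf L$ is the graph Laplacian, $\tau_{sp}^2$ is inverse-gamma and $\rho$ is uniform on $(0,1)$.

Let $\Pi_{ns}$ and $\Pi_{sp}$ be the marginal posteriors of $\beta$, and let $\mathrm{TV}_n$ be their total variation distance. Limits are taken along any sequence with $n,m\to\infty$.

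Let $F_n$ be the empirical distribution function of the $\alpha_i$, and let $\varphi_n=(\bar\alpha,\tau_n^2)$ be its mean and variance. With $W(a)=\exp(|a|^{3/2})$, define
$$\Delta_n=\int W(a)\,\big|F_n(a)-\Phi\{(a-\bar\alpha)/\tau_n\}\big|\,da .$$
We use two conditions.

* **(A1)** $n^{-1}\sum_iW(\alpha_i)^2=O_p(1)$ and $1/\tau_n=O_p(1)$. In particular $\Delta_n=O_p(1)$.
* **(A2)** For almost every $\vartheta$, the diagonal of $C_n(\vartheta)$ is bounded and $\|C_n(\vartheta)^{-1}\|=o(m)$.

## 3. When spatial structure matters

### 3.1. Mean of the nonspatial score

We begin with one area whose intercept $\alpha$ is held fixed, and drop the index $i$. Put
$$L(b,a)=\sum_jl(Y_j,a+bx_j),\qquad \ell(b,\varphi)=\log\int e^{L(b,a)}\pi_\varphi(a)\,da .$$
Write $\langle k\rangle$ for the mean of $k(a;b,\varphi)$ under the density proportional to $e^{L(b,a)}\pi_\varphi(a)$. With $x=u+d$, $w=w(a+\beta x)$ and $E_d$ denoting expectation over $d$, let
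$$\bar w(a,u)=E_dw,\qquad g(a,u)=E_d(xw)/\bar w,\qquad \iota(a,u)=E_d\{w(x-g)^2\}.$$
Averaging over $u$ gives $G(a)=Eg(a,u)$ and $I(a)=E\iota(a,u)$. Since $|(\log w)'|\le1$, both $g-u$ and $\partial_ag$ are bounded, locally uniformly in $\beta$.

Call a smooth function *tame* if it and each of its derivatives are $O(e^{C(|a|+|u|)})$ for some $C$, locally uniformly in any other arguments. A random variable is $O_*(c_m)$ if, for each $p$, its $L^p$ norm given $(\alpha,u)$ is at most $C_pe^{C_p(|\alpha|+|u|)}c_m$. An event is *negligible* if its indicator is $O_*(m^{-J})$ for every $J$.

Set $h=m^{-1/2}$. Let $X$ denote the collection of sums $X_{kp}=h\sum_jl^{(k)}(Y_j,\eta_j)x_j^p$, each centred given $(\alpha,u)$. Appendix A proves the following lemma.

**Lemma 1 (Expansions for one area).** *Fix $\beta$, $s_0<\infty$ and a compact rectangle $\mathcal K\subset\mathbb R\times(0,\infty)$.*

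*(a) There is $\Gamma=O_*(1)$ such that, outside a negligible event,*
$$L(\beta+hs,\alpha+ht)-L(\beta,\alpha)\le\Gamma-|s|-|t|\quad\text{for all }s,t.$$

*(b) For every $J$, uniformly over $|s|\le s_0$ and $\varphi\in\mathcal K$,*
$$\ell(\beta+hs,\varphi)-L(\beta,\alpha)-\log h=\sum_{j<J}h^jP_j(s,X)+O_*(h^J).$$
*The $P_j$ are polynomials with tame coefficients, $P_j(-s,-X)=(-1)^jP_j(s,X)$, and*
$$P_0=\log\pi_\varphi(\alpha)+\tfrac12\log\frac{2\pi}{\bar w}+\frac{X_{10}^2}{2\bar w}+s(X_{11}-gX_{10})-\frac{\iota s^2}2,$$
$$P_1=\frac{\alpha-\mu}{\tau^2}\Big(sg-\frac{X_{10}}{\bar w}\Big)+\text{terms free of }\varphi .$$
*For tame $k$, $\langle k\rangle$ has an expansion of the same kind with leading term $k(\alpha;\beta,\varphi)$. Both expansions may be differentiated any number of times in $(s,\varphi)$.*

*(c) At $b=\beta$, $E(\partial_b\ell\mid\alpha)$ and $E(\langle k\rangle\mid\alpha)$ have expansions to every order in nonnegative powers of $1/m$. The coefficients are tame, and the remainder after $J$ terms and its $\alpha$-derivative are $O(e^{C|\alpha|}m^{-J})$, uniformly on $\mathcal K$.*

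Define $\mathcal D=\partial_b-\kappa_m\partial_\mu$, with a constant $\kappa_m$ chosen below, and let $c_m(\alpha)=E\{\mathcal D\ell(\beta,\varphi)\mid\alpha\}$. A score has mean zero under its own model, so
$$\int c_m(a)\pi_\varphi(a)\,da=0\quad\text{for all }m\text{ and }\varphi. \tag{1}$$

For Bernoulli and negative binomial outcomes take $\kappa_m=0$. By Lemma 1, the leading coefficient of $c_m$ is $G(\alpha)(\alpha-\mu)/\tau^2+k(\alpha)$, with $k$ tame and free of $\varphi$. Letting $m\to\infty$ in (1) and integrating by parts gives $\int(G'+k)\pi_\varphi=0$ for every $\mu$. Completeness of the normal location family gives $k=-G'$.

For Poisson outcomes $G$ is constant and we must go further. Put
$$A=\sum_je^{\beta x_j},\qquad \tilde x=A^{-1}\sum_jx_je^{\beta x_j},\qquad Y_+=\sum_jY_j,\qquad \kappa_m=E\tilde x .$$
Since $\partial_\mu\ell=\langle a-\mu\rangle/\tau^2=\langle Y_+-Ae^a\rangle$, we have
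$$\mathcal D\ell=\sum_jY_j(x_j-\tilde x)+(\tilde x-\kappa_m)\langle a-\mu\rangle/\tau^2 .$$
The first term is the conditional score of Hausman et al. (1984), and has mean zero given $\alpha$ and the covariates. The quantity $\langle a\rangle$ depends on the data only through $(Y_+,A)$. Hence
$$\tau^2c_m(\alpha)=\operatorname{Cov}\{\tilde x,H(A)\},\qquad H(A)=E(\langle a\rangle\mid\alpha,A).$$

Fix $\alpha$ and $\varphi$. Given $A$, the total $Y_+$ is Poisson with mean $\lambda=Ae^\alpha$. Under a flat prior, $Ae^a$ would have a gamma posterior with shape $Y_+$. Then $a$ would have mean $\log(Y_+/A)-1/(2Y_+)$ and variance $1/Y_+$, both up to $O(Y_+^{-2})$, and third and fourth central moments $O(Y_+^{-2})$. Reweighting by $\pi_\varphi$ gives, for $\lambda/2\le Y_+\le2\lambda$,
$$\langle a\rangle=\log\frac{Y_+}A-\frac1{2Y_+}-\frac{\log(Y_+/A)-\mu}{\tau^2Y_+}+O(A^{-2}).$$
The other values of $Y_+$ have probability $O(e^{-c\lambda})$, and $|\langle a\rangle|\le C(1+Y_++|\log A|)$ by the mode argument in Appendix A. Expanding in $Y_+-\lambda$ yields, for all $A>0$,
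$$H(A)=\alpha-\frac{e^{-\alpha}}A\Big(1+\frac{\alpha-\mu}{\tau^2}\Big)+O(A^{-2}). \tag{2}$$

Write $\tilde x=u+\tilde d$ and $A=e^{\beta u}A_0$, where $(\tilde d,A_0)$ is independent of $u$. Jensen's inequality bounds every moment of $m/A_0$. We have
$$\operatorname{Cov}(\tilde x,A^{-1})=\operatorname{Cov}(u,e^{-\beta u})\,EA_0^{-1}+E(e^{-\beta u})\operatorname{Cov}(\tilde d,A_0^{-1}),$$
and the delta method gives
$$mEA_0^{-1}\to\frac1{M(\beta)},\qquad m^2\operatorname{Cov}(\tilde d,A_0^{-1})\to-\frac{E[\{d-M_1(\beta)\}e^{2\beta d}]}{M(\beta)^3}.$$
By Cauchy–Schwarz, the remainder in (2) contributes $O(m^{-2})$ to $c_m$ under C2. Under C1 it contributes $O(m^{-5/2})$, because $\operatorname{Var}(\tilde x)=O(1/m)$.

Finally, $\tilde d$ is a ratio of two sample means, so Taylor's formula expands $\kappa_m$ in powers of $1/m$. Lemma 1(c) therefore applies to $c_m$, and the pointwise calculation identifies its first coefficients. We have proved the following.

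**Proposition 1 (Order and form of the bias).** *Define $q$ and $f$ by*

| Outcome | $q$ | $f(a)$ |
|---|---|---|
| Bernoulli, negative binomial | 0 | $G(a)$ |
| Poisson, C2 | 1 | $\chi e^{-a}/\tau^2$, with $\chi=-\operatorname{Cov}(u,e^{-\beta u})/M(\beta)$ |
| Poisson, C1 | 2 | $\chi e^{-a}/\tau^2$, with $\chi=M(2\beta)\{M_1(2\beta)-M_1(\beta)\}/M(\beta)^3$ |

*and put $B(a;\beta,\varphi)=f(a)(a-\mu)/\tau^2-f'(a)$. Then*
$$c_m(a)=m^{-q}\{B(a;\beta,\varphi)+\varrho_m(a)/m\},$$
*where $\int\varrho_m\pi_\varphi=0$ and $|\varrho_m'(a)|\le Ce^{C|a|}$, uniformly in $m$ and $\varphi\in\mathcal K$.*

If $\beta\ne0$, then $\chi\ne0$ and $f$ is not a polynomial. For $q=0$ this holds because $G$ is bounded and nonconstant. Indeed, $G-Eu$ tends to $M_1(\beta)$ at $-\infty$, and at $+\infty$ it tends to $M_1(-\beta)$ for Bernoulli outcomes and to $M_1(0)$ for negative binomial outcomes. The function $M_1$ is strictly increasing.

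### 3.2. Nonspatial posterior for β

Fix $\beta$ and assume (A1). Define
$$T_n=\frac1n\sum_iB(\alpha_i;\beta,\varphi_n),\qquad I_n=\frac1n\sum_iI(\alpha_i),\qquad R_n=\Big(\frac n{m^{2q+1}}\Big)^{1/2},$$
$$\delta_n=R_nT_n/\sqrt{I_n},\qquad \omega_n=R_n\Delta_n/m. \tag{3}$$
Let $(\hat\beta,\hat\varphi)$ maximize $\sum_i\ell_i$. Let $\hat T$ and $\hat I$ be the averages over areas of $\langle B\rangle_i$ and $\langle I\rangle_i$, with all parameters set to $(\hat\beta,\hat\varphi)$. Put
$$\hat\sigma=(nm\hat I)^{-1/2},\qquad \hat\delta=R_n\hat T/\sqrt{\hat I}. \tag{4}$$

By conditioning, we may treat $\alpha$ as deterministic with the quantities in (A1) bounded. Then $I_n$ is bounded away from $0$ and $\infty$. Appendix B shows that the maximizer exists with probability tending to one, and that in probability
$$\sqrt m(\hat\beta-\beta)\to0,\qquad \hat\varphi-\varphi_n\to0,\qquad \mathrm{TV}\big[\Pi_{ns},\mathcal N\{\hat\beta,(nmI_n)^{-1}\}\big]\to0. \tag{5}$$

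It remains to locate $\hat\beta$. An error of any fixed order $m^{-J}$ would be too large when $n$ grows quickly, so we bound errors relative to $\Delta_n$. If $\int\varrho\,\pi_\varphi=0$ and $|\varrho'(a)|\le Ce^{C|a|}$, integration by parts gives
$$\Big|\frac1n\sum_i\varrho(\alpha_i)\Big|=\Big|\int\varrho'(a)\Big\{F_n(a)-\Phi\Big(\frac{a-\mu}\tau\Big)\Big\}da\Big|\le C'(\Delta_n+|\varphi-\varphi_n|). \tag{6}$$
In particular $|T_n|\le C'\Delta_n$.

Let $k$ be tame. We combine three facts.

* By Lemma 1(b), $\partial_b\langle k\rangle_i=O_*(1)$.
* At $b=\beta$, the centred average of the $\langle k\rangle_i$ is $O_p(n^{-1/2})$ uniformly on $\mathcal K$. This holds because the areas are independent given $\alpha$, the first two $\varphi$-derivatives are $O_*(1)$, and the Sobolev norm of $H^2(\mathcal K)$ dominates the supremum norm.
* The function $m\{E(\langle k\rangle\mid\alpha)-k(\alpha)\}$ satisfies the hypotheses of (6), by Lemma 1(c) and the tower property.

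With $\nu_n=\Delta_n/m+n^{-1/2}+|\hat\beta-\beta|$, they give
$$\frac1n\sum_i\langle k\rangle_i(\hat\beta,\hat\varphi)=\frac1n\sum_ik(\alpha_i;\beta,\hat\varphi)+O_p\big(\nu_n+|\hat\varphi-\varphi_n|/m\big).$$
For $k=\nabla_\varphi\log\pi_\varphi$ the left side is zero, and the first term on the right has norm at least $c|\hat\varphi-\varphi_n|$. Taking this $k$, and then $k=B$ and $k=I$, we obtain
$$|\hat\varphi-\varphi_n|+|\hat T-T_n|+|\hat I-I_n|=O_p(\nu_n). \tag{7}$$

Now let
$$S_i=\sum_jl'(Y_{ij},\eta_{ij})\{x_{ij}-g(\alpha_i,u_i)\},\qquad S=\sum_iS_i,\qquad Z_n=S/\sqrt{nmI_n}.$$
The $S_i$ are independent, centred and $O_*(\sqrt m)$, with variances $mI(\alpha_i)$. Lyapunov's theorem gives $Z_n\Rightarrow\mathcal N(0,1)$. By Lemma 1(b), $\mathcal D\ell_i(\beta,\varphi)-S_i$ and its $\varphi$-derivatives are $O_*(1)$. The same Sobolev bound, together with Proposition 1, (6) and (7), gives
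$$\sum_i\mathcal D\ell_i(\beta,\hat\varphi)=S+nm^{-q}\{T_n+O_p(\nu_n)\}+O_p(\sqrt n).$$

For the curvature, Lemma 1(b) gives $\partial_b\mathcal D\ell_i=m(-\iota+h\,\partial_s^2P_1)+O_*(1)$. The polynomial $\partial_s^2P_1$ is free of $\varphi$ and odd in $(s,X)$, so its average over areas is $O_p(h+n^{-1/2}+|s|)$. Uniformly for $b$ between $\beta$ and $\hat\beta$, therefore,
$$\sum_i\partial_b\mathcal D\ell_i(b,\hat\varphi)=-nm\{I_n+O_p(m^{-1}+n^{-1/2}+|\hat\beta-\beta|)\}.$$
Since $\sum_i\mathcal D\ell_i(\hat\beta,\hat\varphi)=0$, the last two displays first give $\hat\beta-\beta=O_p\{m^{-1}+(nm)^{-1/2}\}$, and then
$$\sqrt{nmI_n}\,(\hat\beta-\beta)\{1+O_p(m^{-1}+n^{-1/2})\}=Z_n+\delta_n+O_p(\omega_n+h).$$
The bound $|T_n|\le C'\Delta_n$ gives $|\delta_n|(m^{-1}+n^{-1/2})=O(\omega_n+h)$. We may thus drop the factor in braces and, by (7), replace $I_n$ by $\hat I$. Finally, $R_n|\hat\beta-\beta|=O_p\{(1+|\delta_n|+\omega_n)/m\}$. Hence $R_n\nu_n=O_p(\omega_n+h)$, and (7) controls $\hat\delta-\delta_n$. This proves the first main result.

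**Theorem 1 (Nonspatial posterior).** *Fix $\beta$, and let the intercepts be deterministic, or random with any joint law, subject to (A1). Then $\mathrm{TV}\{\Pi_{ns},\mathcal N(\hat\beta,\hat\sigma^2)\}\to0$ in probability, and*
$$\frac{\hat\beta-\beta}{\hat\sigma}=Z_n+\delta_n+O_p(\omega_n+m^{-1/2}),\qquad \hat\delta=\delta_n+O_p(\omega_n+m^{-1/2}),$$
*where $Z_n\Rightarrow\mathcal N(0,1)$.*

The displacement $\delta_n$ depends on the histogram of the intercepts and not on their positions on the map.

### 3.3. Distance between the two posteriors

From now on the data come from the spatial model, with its parameters drawn from their priors, and (A1) holds. Theorem 1 remains valid, by conditioning on $\beta$. Convergence in probability under this law persists when the generating parameters are drawn from any fixed distribution that is absolutely continuous with respect to the prior.

Suppose first that (A2) holds and $\omega_n\to0$ in probability. Put $\tilde\beta=\hat\beta-\hat\delta\hat\sigma$ and $z=(\beta-\tilde\beta)/\hat\sigma$. By Theorem 1,
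$$z+\hat\sigma S\to0\quad\text{in probability}. \tag{8}$$
We show that the spatial posterior of $z$ is asymptotically standard normal. The spatial likelihood is an $n$-dimensional integral, which we avoid by integrating by parts along
$$\mathcal V=\partial_\beta-\sum_ig_i\,\partial_{\alpha_i},\qquad g_i=g(\alpha_i,u_i).$$
This is the orthogonal direction of Cox and Reid (1987). We use it as in the van Trees inequality (Gill and Levit 1995), with test functions taken from Stein's method.

Let $\mathcal A$ be the set on which the posterior density of $z$ exceeds the standard normal density, and let $\Phi(\mathcal A)$ be its standard normal probability. The expected total variation distance between the two laws is $E\{1_{\mathcal A}(z)-\Phi(\mathcal A)\}$. Stein's equation
$$\psi'(z)-z\psi(z)=1_{\mathcal A}(z)-\Phi(\mathcal A)$$
has a solution with $|\psi|\le\sqrt{\pi/2}$ and $|\psi'|\le2$ (Nourdin and Peccati 2012, Theorem 3.3.1). Hence $|z\psi(z)|\le3$.

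Let $\zeta(\beta)\in[0,1]$ be smooth and compactly supported. Let $\mathcal E=\{\hat I\ge c,\ \vartheta\in\Theta\}$, where $c>0$ and (A2) holds uniformly on $\Theta$. By Egorov's theorem and (7), these can be chosen to make $\limsup E(1-\zeta1_{\mathcal E})$ arbitrarily small.

Let $p$ be the density of $(\beta,\alpha)$ given the data, $u$ and $\vartheta$, and let $p_0$ be the prior density of $\beta$. Then
$$\mathcal V\log p+\operatorname{div}\mathcal V=S+U+(\log p_0)'(\beta),\qquad U=\sum_ig_i(C_n^{-1}\alpha)_i-\sum_i\partial_ag_i .$$
Integrate by parts against $\hat\sigma\zeta(\beta)\psi(z)1_{\mathcal E}$, which does not depend on $\alpha$ once the data are fixed. Since $\hat\sigma\le(cnm)^{-1/2}$ on $\mathcal E$, the terms containing $\zeta'$ and $(\log p_0)'$ vanish in the limit, and
$$E\big[\zeta1_{\mathcal E}\{\psi'(z)-z\psi(z)\}\big]=-E\big[\zeta1_{\mathcal E}\psi(z)(z+\hat\sigma S)\big]-E\big[\zeta1_{\mathcal E}\psi(z)\hat\sigma U\big]+o(1).$$
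The first integrand on the right tends to zero in probability by (8). It is bounded in $L^2$, because $E(S^2\mid\beta,\vartheta)\le Cnm$ on the support of $\zeta$ and on $\Theta$. Its expectation therefore tends to zero.

For the second, $g_i$ depends on $\alpha$ only through $\alpha_i$. Two Gaussian integrations by parts give
$$E(U^2\mid\beta,\vartheta)=E\Big\{g^\top C_n^{-1}g+\sum_i(\partial_ag_i)^2\,\Big|\,\beta,\vartheta\Big\}\le Cn(1+\|C_n^{-1}\|)=o(nm).$$
This term also tends to zero. Removing the cutoffs shows that the expected total variation distance tends to zero.

Suppose instead that $|\delta_n|/(1+\omega_n)\to\infty$ in probability. By Theorem 1, there are constants $t_n\to\infty$ such that the interval $\mathcal J=[\hat\beta-t_n\hat\sigma,\hat\beta+t_n\hat\sigma]$ satisfies $P(\beta\in\mathcal J)\to0$. Then $\Pi_{ns}(\mathcal J)\to1$ in probability, whereas $E\,\Pi_{sp}(\mathcal J)=P(\beta\in\mathcal J)\to0$. The two cases give the following result.

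**Theorem 2 (Distance between marginal posteriors).** *Let the data follow the spatial model, with parameters drawn from their priors, and assume (A1). All limits below are in probability.*

*(i) If (A2) holds and $\omega_n\to0$, then $\mathrm{TV}\{\Pi_{sp},\mathcal N(\hat\beta-\hat\delta\hat\sigma,\hat\sigma^2)\}\to0$. Consequently*
$$\mathrm{TV}_n=2\Phi(|\delta_n|/2)-1+o_p(1).$$

*(ii) If $|\delta_n|/(1+\omega_n)\to\infty$, then $\mathrm{TV}_n\to1$, and nonspatial equal-tailed credible intervals of any fixed level have coverage tending to zero.*

No mixing condition is needed, and $\vartheta$ need not be consistently estimable.

### 3.4. Replication thresholds

We consider three classes of priors and attach a number $N_n$ to each.

* **P1.** The Leroux prior on vertex-transitive graphs of bounded degree. Put $N_n=1$.
* **P2.** The Leroux prior on graphs of bounded degree for which the empirical variance of the degrees is bounded away from zero. Put $N_n=n$.
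* **P3.** $\theta=\tau_{sp}\xi$ with $\xi\sim\mathcal N_n(0,K)$, where $K$ is a correlation matrix whose null space consists of the constants. Put $D_k=n^{-2}\sum_{i,j}K_{ij}^k$ and $N_n=nD_3$. We require that $D_4=o(D_3)$ and that the nonzero eigenvalues of $K$ are at least $N_n^{-o(1)}$.

We will show that (A1) holds and that
$$\Delta_n=O_p\big(\sqrt{N_n/n}\big)\ \text{ under P1–P3},\qquad 1/T_n=O_p\big(\sqrt{n/N_n}\big)\ \text{ under P2 and P3}. \tag{9}$$
Condition on $(\beta,\beta_0,\vartheta)$, and let $\xi_0$ be standard normal. For standardized jointly Gaussian variables with correlation matrix $K$, the Hermite polynomials satisfy
$$E\{\mathrm{He}_k(\xi_i)\mathrm{He}_{k'}(\xi_j)\}=1_{\{k=k'\}}\,k!\,K_{ij}^k. \tag{10}$$

**Leroux priors.** The variances $v_i=\operatorname{Var}(\theta_i)$ lie in a compact subset of $(0,\infty)$, and the correlation matrix has bounded norm. By Schur's inequality, its entrywise powers have no larger norm. Thus (10) gives $\operatorname{Var}\sum_ik_i(\alpha_i)\le C\sum_i\operatorname{Var}k_i(\alpha_i)$ for square-integrable $k_i$. With $\bar v=n^{-1}\sum_iv_i$, it follows that
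$$\varphi_n=(\beta_0,\bar v)+O_p(n^{-1/2}),\qquad \operatorname{Var}F_n(a)\le Cn^{-1}e^{-ca^2},$$
and that (A1) holds. Under P1 the $v_i$ are equal, so $EF_n$ is normal and $\Delta_n=O_p(n^{-1/2})$.

On irregular maps CAR variances are unequal (see Wall 2004). Gaussian integration by parts gives, with $f$ evaluated at $\tau^2=\bar v$,
$$T_n=\frac1n\sum_i\Big(\frac{v_i}{\bar v}-1\Big)Ef'(\beta_0+\sqrt{v_i}\,\xi_0)+O_p(n^{-1/2}). \tag{11}$$
To prove $1/T_n=O_p(1)$ under P2, it suffices to find, within any subsequence, a further subsequence along which $T_n$ has an almost surely nonzero limit.

We have $v_i=\tau_{sp}^2\int\{1+\rho(\lambda-1)\}^{-1}\sigma_i(d\lambda)$, where $\sigma_i$ is the spectral measure of $\mathsf L$ at vertex $i$. These measures live on a fixed compact interval, and the mean of $\sigma_i$ is the degree of $i$. By compactness, pass to a subsequence along which the empirical law of the $\sigma_i$ converges. For every $\rho$, the empirical law of the $v_i$ then converges to that of a random variable $v$. Its variance is analytic in $\rho\in[0,1)$ and equals $\tau_{sp}^4\rho^2V+O(\rho^3)$, where $V>0$ is the limiting variance of the degrees. So $v$ is nondegenerate for all but countably many $\rho$.

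For such $\rho$, the limit of (11) is $(f'*k)(\beta_0)$, where $k=E\{(v/Ev-1)\pi_{(0,v)}\}$. Let $\beta\ne0$. For Poisson outcomes the limit is
$$-\chi e^{-\beta_0}\operatorname{Cov}(v,e^{v/2})/(Ev)^2\ne0 .$$
For $q=0$, the Fourier transform of $k$ is $\operatorname{Cov}(v,e^{-vt^2/2})/Ev$, which is negative for every $t\ne0$. If $f'*k$ vanished identically, the Fourier transform of the bounded function $f'$ would be supported at the origin. Then $f$ would be a polynomial, which was excluded after Proposition 1. The analytic function $f'*k$ therefore has at most countably many zeros. This proves (9) under P2.

**Strong dependence.** Under P3, put $H_k=n^{-1}\sum_i\mathrm{He}_k(\xi_i)$, so that $EH_k^2=k!D_k$. We have $H_1=0$ and $\varphi_n=(\beta_0,\tau_{sp}^2(1+H_2))$. Also $D_2\le D_4^{1/2}\to0$, so (A1) holds.

Expand the empirical distribution in Hermite polynomials, as in Dehling and Taqqu (1989). With $\phi=\Phi'$,
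$$F_n(\beta_0+\tau_{sp}t)=\Phi(t)-\phi(t)\{tH_2/2+(t^2-1)H_3/6\}+\mathcal R(t).$$
Since $|D_k|\le D_4$ for $k\ge4$, (10) gives $E\mathcal R(t)^2\le D_4\Phi(t)\{1-\Phi(t)\}$. For $|H_2|\le1/2$, the fitted normal distribution function is
$$\Phi\big(t/\sqrt{1+H_2}\big)=\Phi(t)-\phi(t)\,tH_2/2+O(H_2^2e^{-t^2/4}).$$
The terms linear in $H_2$ cancel, as in normality tests under long memory (Beran and Ghosh 1991). The difference of the two distribution functions is thus $-\phi(t)(t^2-1)H_3/6$, up to $O_p(D_4^{1/2})$ in the weighted $L^1$ norm. Hence $\Delta_n=O_p(D_3^{1/2})$, and integration by parts gives
$$T_n=\frac{H_3}6E\{B(\beta_0+\tau_{sp}\xi_0)\mathrm{He}_3(\xi_0)\}+o_p(D_3^{1/2})=\frac{\tau_{sp}}2Ef''(\beta_0+\tau_{sp}\xi_0)\,H_3+o_p(D_3^{1/2}),$$
where $B$ and $f$ are evaluated at $\varphi=(\beta_0,\tau_{sp}^2)$.

For $\beta\ne0$ the coefficient of $H_3$ is analytic in $\beta_0$ and not identically zero, because $f$ is not affine. It is therefore almost surely nonzero. By Carbery and Wright (2001), every nonzero cubic polynomial $H$ in Gaussian variables satisfies $P(|H|\le\epsilon\|H\|_2)\le C\epsilon^{1/3}$, with $C$ absolute. Applying this to $H_3$ proves (9) under P3.

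Class P3 contains the sum-to-zero intrinsic CAR on the $\sqrt n\times\sqrt n$ torus, scaled to marginal variance $\tau_{sp}^2$. Its correlation function has Fourier coefficients $p_k\asymp(|k|^2\log n)^{-1}$ at the nonzero frequencies $k\in\mathbb Z^2\cap(-\sqrt n/2,\sqrt n/2]^2$. Keeping one term of the convolution,
$$D_3=\sum_{k+k'+k''\equiv0}p_kp_{k'}p_{k''}\ge c\log^{-3}n.$$
The Hausdorff–Young inequality gives $D_j\le\|p\|_{j/(j-1)}^j\le C\log^{-j}n$ for $j=3,4$. The nonzero eigenvalues of $K$ are $np_k\ge c/\log n$. So P3 holds with $N_n\asymp n/\log^3n$.

To finish, (9) shows that both $\delta_n$ and $m\omega_n$ are $O_p\{(N_n/m^{2q+1})^{1/2}\}$. Under P2 and P3, $\delta_n$ has exactly this order. Condition (A2) always holds under P1 and P2, and it holds under P3 once $m$ exceeds a fixed positive power of $N_n$. Theorem 2 now gives Table 1.

**Theorem 3 (Sharp replication thresholds).** *Let the data follow one of P1–P3, with parameters drawn from their priors, and put*
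$$m_n^*=N_n^{1/(2q+1)}.$$

*(i) If $m/m_n^*\to\infty$, then $\mathrm{TV}_n\to0$ in probability. Under P1 this holds along every sequence with $n,m\to\infty$.*

*(ii) If $m/m_n^*\to0$, then $\mathrm{TV}_n\to1$ in probability, and nonspatial credible intervals have coverage tending to zero.*

*(iii) If $m\asymp m_n^*$, then $\mathrm{TV}_n=2\Phi(|\delta_n|/2)-1+o_p(1)$, and both $\delta_n$ and $1/\delta_n$ are $O_p(1)$.*

Weak correlation with equal variances is thus harmless on a map of any size. Unequal variances and strong dependence matter because each makes the histogram of the realized intercepts non-normal. For Gaussian outcomes $w$ is constant, so $G$ is constant and the corresponding $T_n$ vanishes identically. This is why the effect is absent from the Gaussian threshold.

## 4. Use with unknown parameters

The statistic $\hat\delta$ in (4) requires only the nonspatial fit and the covariate distribution. It does not use the adjacency matrix. By (9), $\omega_n=O_p\{(N_n/m^{2q+3})^{1/2}\}$, so Theorem 2(i) applies well below the threshold. Together with Theorem 1, this gives a two-stage procedure: fit the nonspatial model, then translate its posterior.

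**Corollary 1 (Diagnostic and correction).** *In the setting of Theorem 3, suppose that $m^{2q+3}/N_n\to\infty$. Then $2\Phi(|\hat\delta|/2)-1-\mathrm{TV}_n\to0$ in probability. Moreover, the translate of $\Pi_{ns}$ by $-\hat\delta\hat\sigma$ is at total variation distance $o_p(1)$ from $\Pi_{sp}$.*

For binary outcomes on an irregular map, the correction reduces the required replication from $m\gg n$ to $m\gg n^{1/3}$.

For study planning, fix a tolerance $\gamma\in(0,1)$ and solve $2\Phi(|\delta_n|/2)-1=\gamma$. This gives the leading-order threshold
$$m^*_\gamma=\left[\frac{nT_n^2}{4I_n\{\Phi^{-1}((1+\gamma)/2)\}^2}\right]^{1/(2q+1)}. \tag{12}$$
Under P2, $T_n$ may be replaced by the sum in (11), and $I_n$ by $n^{-1}\sum_iEI(\beta_0+\sqrt{v_i}\,\xi_0)$. The map then enters only through the marginal variances $v_i$.

## 5. Discussion

For discrete outcomes, the need for a spatial prior depends on the number of areas as well as on the replication within them. Adding areas narrows the posterior without removing the displacement of the nonspatial fit. This does not conflict with simulations on maps of a hundred areas. The sum in (11) is small when the $v_i$ vary little, and on small maps the difference between the posteriors may be dominated by the $o_p(1)$ term in Theorem 2. Formula (12) describes the additional requirement that arises on large maps. We have not assessed its finite-sample accuracy.

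The results cover one covariate with within-area variation, balanced replication and no confounding. Corollary 1 treats the covariate distribution as known. Theorem 1 holds at every fixed parameter value, whereas Theorems 2 and 3 hold in prior probability. Some exceptional values are unavoidable in Theorem 3(ii), since $\delta_n=0$ when $\beta=0$. Designs in which some areas keep a bounded sample size would need a different analysis, because Lemma 1 does not apply to those areas.

## Appendix A. Expansions for one area

We prove Lemma 1. Direct calculation shows that all three families satisfy
$$l\le0,\qquad -l''\ge ce^{-|\eta|},\qquad -e^\eta\le l'\le C(1+y^2)e^{-\eta},$$
$$|l^{(k)}|\le C_k(1+y^2)e^{|\eta|}\quad(k\ge0),\qquad E_\eta Y^p\le C_pe^{p|\eta|}. \tag{A.1}$$
Hence $1/\bar w$ and all joint moments of the variables $l^{(k)}(Y_j,\eta_j)x_j^p$ are tame. Rosenthal's inequality gives $X_{kp}=O_*(1)$. By Markov's inequality, the event that an $O_*(1)$ variable exceeds $m^\epsilon$ is negligible for each $\epsilon>0$.

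### A.1. Global upper bound

On the unit disc around $(\beta,\alpha)$, (A.1) gives
$$-\nabla^2L\succeq c\,e^{-|\alpha|}\sum_je^{-(|\beta|+1)|x_j|}(x_j,1)^\top(x_j,1).$$
Since $d$ is nondegenerate, the mean of the right side has least eigenvalue at least $2m\lambda$, where $\lambda=c'e^{-C(|\alpha|+|u|)}$. Its deviation from the mean is $O_*(\sqrt m)$.

Put $Q=2+(X_{10}^2+X_{11}^2)^{1/2}$. Outside a negligible event, the least eigenvalue is at least $m\lambda$ and $2Q/\lambda\le\sqrt m$. Along a ray in the $(s,t)$ plane with radius $y$, consider the concave function
$$L(\beta+hs,\alpha+ht)-L(\beta,\alpha)+2y .$$
It vanishes at $y=0$ and is at most $Qy-\lambda y^2/2$ for $y\le\sqrt m$. It is therefore nonpositive at $y=\sqrt m$, and by concavity also beyond. This proves (a) with $\Gamma=Q^2/(2\lambda)$.

### A.2. Polynomial bounds

The negative logarithm of $e^L\pi_\varphi$ has second derivative at least $1/\tau^2$. Its mode $a_0$ solves $(a_0-\mu)/\tau^2=\partial_aL$. The bounds on $l'$ give, uniformly for $|s|\le s_0$ and $\varphi\in\mathcal K$,
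$$e^{|a_0|}\le C+C\sum_j(1+Y_j^2)e^{C|x_j|}=O_*(m).$$
In the Poisson case at $b=\beta$, the same equation gives $e^{|a_0|}\le C(1+A+Y_+/A)$.

The density is a $\mathcal N(a_0,\tau^2)$ density times a function that decreases away from $a_0$. So $|a-a_0|$ is stochastically smaller than $|\mathcal N(0,\tau^2)|$, and $\langle e^{C|a|}\rangle=O_*(m^C)$.

Derivatives of $\ell$ and $\langle k\rangle$ in $(s,\varphi)$ are polynomials in posterior moments of derivatives of $L$, $\log\pi_\varphi$ and $k$. Each is therefore $O_*(m^C)$, with $C$ depending only on $k$ and the order of the derivative. Also $|\ell|=O_*(m)$, by $l\le0$ and Jensen's inequality. Negligible events can thus be ignored in (b).

### A.3. Laplace expansion

Taylor's formula gives the series
$$L(\beta+hs,\alpha+ht)-L(\beta,\alpha)\sim\sum_{k\ge1}\{h^{k-2}E_k(s,t)+h^{k-1}X_k(s,t)\}. \tag{A.2}$$
Here $E_k=E\{l^{(k)}(Y,\eta)(t+sx)^k\mid\alpha,u\}/k!$, so $E_1=0$. The term $X_k$ is the corresponding centred and normalized sum, which is linear in $X$. Both are homogeneous of degree $k$ in $(s,t)$. The term of order $h^0$ is
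$$(t+sg)X_{10}-\tfrac12\bar w(t+sg)^2+s(X_{11}-gX_{10})-\tfrac12\iota s^2. \tag{A.3}$$

Fix $J$. We work on the event where (a) holds and where $e^{|\alpha|+|u|}$, $\Gamma$, the finitely many $|X_{kp}|$ needed, and $m^{-1}\sum_j(1+Y_j^2)e^{C|x_j|}$ are all at most $m^\epsilon$. Its complement is negligible. The constants in the exponents below do not depend on $\epsilon$.

The integral of $e^{L(\beta+hs,\alpha+ht)-L(\beta,\alpha)}\pi_\varphi(\alpha+ht)$ over $|t|\le1$ is at least $\exp(-m^{C\epsilon})$ for large $m$. By (a), if $C_1$ is large enough, the region $|t|>m^{C_1\epsilon}$ contributes a fraction $O(\exp(-m^\epsilon))$. The same is true for the Gaussian weight given by (A.3), and after inserting a polynomial factor or $k(\alpha+ht)$.

On the remaining region, truncating (A.2) after order $h^J$ leaves an error $O(h^{J+1}m^{C\epsilon})$. All terms of positive order, including those from $\log\pi_\varphi(\alpha+ht)$, sum to $O(hm^{C\epsilon})$. Expand their exponential, integrate against the Gaussian weight, and take a logarithm for $\ell$ or a ratio for $\langle k\rangle$. The result is a series through order $h^J$ whose terms are polynomials in $(s,X)$ with tame coefficients. The error is $O(h^{J+1}m^{C\epsilon})$, which is $O(h^J)$ for small $\epsilon$.

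Under the Gaussian weight, $t$ has mean $X_{10}/\bar w-sg$ and variance $1/\bar w$. This gives the stated $P_0$ and $P_1$. The series (A.2), and the arguments $\alpha+ht$ and $\beta+hs$, are unchanged when $(h,s,t,X)$ all change sign. This gives the parity.

To differentiate, use the interpolation inequality on a box,
$$\|F\|_{C^j}\le C\|F\|_{C^0}^{1/2}\|F\|_{C^{2j}}^{1/2}. \tag{A.4}$$
Apply it to the remainder after $J'$ terms. Its $C^0$ norm is $O_*(h^{J'})$. By Section A.2, its $C^{2j}$ norm is $O_*(m^C)$ with $C$ independent of $J'$. Taking $J'$ large proves (b).

### A.4. Conditional means

By the moment–cumulant formula, the mean of a monomial of degree $p$ in $X$ is a combination of the powers $h^{p-2j}$, $j\le p/2$, with tame coefficients. The parity in (b) therefore leaves only even powers of $h$ in the means of $\langle k\rangle$ and $\partial_b\ell=h^{-1}\partial_s\ell$ at $s=0$. The term $h^{-1}(X_{11}-gX_{10})$ has mean zero. Averaging over $u$ gives the expansions in (c).

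The variables $\partial_b\ell$ and $\langle k\rangle$ depend on $\alpha$ only through the law of the data. Differentiating their means twice in $\alpha$ inserts the factor $(\partial_aL)^2+\partial_a^2L=O_*(m)$. The second derivatives are thus $O(e^{C|\alpha|}m^C)$, and (A.4) on $[\alpha,\alpha+1]$ bounds the derivative of the remainder. ∎

## Appendix B. Localization of the nonspatial posterior

We prove (5), with $\alpha$ deterministic as in Section 3.2. Define
$$\Lambda_n(s,\varphi)=\frac1n\sum_i\{\ell_i(\beta+hs,\varphi)-L_i(\beta,\alpha_i)-\log h\},\qquad \Lambda_n^0(\varphi)=\frac1n\sum_i\log\pi_\varphi(\alpha_i).$$
By Lemma 1(b), $\Lambda_n(0,\varphi_n)=O_p(1)$. On each compact box, in the $C^2$ norm,
$$\Lambda_n(s,\varphi)-\Lambda_n(0,\varphi_n)=-\tfrac12I_ns^2+\Lambda_n^0(\varphi)-\Lambda_n^0(\varphi_n)+o_p(1). \tag{B.1}$$
The deterministic function on the right has a unique, uniformly nondegenerate maximum at $(0,\varphi_n)$.

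We next bound $\Lambda_n$ on the whole parameter space. Call an area good if the bound in Lemma 1(a) holds. The fraction $p_n$ of good areas tends to one in probability. Since $\ell_i\le0$, the summand of any other area is at most $-L_i(\beta,\alpha_i)-\log h=O_*(m)$. These areas therefore contribute at most $o_p(1)$ to $\Lambda_n$.

Put $\tau_+=\max(\tau,2h)$. Then
$$|\alpha_i-\mu|/\tau_+\le|t|/2+|\alpha_i+ht-\mu|/\tau .$$
The function $e^{|a-\mu|/\tau}\pi_\varphi(a)$ has supremum at most $C/\tau$ and integral at most $C$. Hence
$$\int e^{-|t|}\pi_\varphi(\alpha_i+ht)\,dt\le\frac C{\tau_+}e^{-|\alpha_i-\mu|/\tau_+}.$$
The variance and fourth moment bounds from (A1), with Hölder's inequality, give $n^{-1}\sum_i|\alpha_i-\mu|\ge c(1+|\mu|)$ for all $\mu$. By Cauchy–Schwarz, this persists with a smaller $c$ after removing $o(n)$ areas. Lemma 1(a) now gives, simultaneously for all $(s,\varphi)$,
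$$\Lambda_n(s,\varphi)\le O_p(1)-p_n\big\{|s|+\log\tau_++c(1+|\mu|)/\tau_+\big\}.$$

The expression $\log\tau_++c(1+|\mu|)/\tau_+$ is bounded below, and it tends to infinity as $(\mu,\tau_+)$ leaves compact subsets of $\mathbb R\times(0,\infty)$. Since $h\to0$, we can choose a compact box outside which
$$\Lambda_n(s,\varphi)\le\Lambda_n(0,\varphi_n)-2-|s|/4,$$
with probability arbitrarily close to one for large $n$ and $m$.

By (B.1), $\Lambda_n\ge\Lambda_n(0,\varphi_n)-1$ on a small ball of fixed radius around $(0,\varphi_n)$. The prior of $\beta$ has a bounded density and that of $\varphi$ is proper. So the posterior mass outside the box is $O(e^{-n})$ on this event.

Inside the box, (B.1) shows that a global maximizer exists and approaches $(0,\varphi_n)$. It also shows that the posterior mass outside any fixed neighbourhood of that point is exponentially small. On a sufficiently small neighbourhood, the Hessian of $\Lambda_n$ is arbitrarily close to $\operatorname{diag}\{-I_n,\nabla^2\Lambda_n^0(\varphi_n)\}$, and the prior density is nearly constant. A second-order Taylor expansion about the maximizer then bounds the posterior density above and below by Gaussian kernels with arbitrarily close covariances. This gives normal approximation in total variation. The marginal of $s$ has variance $(nI_n)^{-1}$, and returning to $b=\beta+hs$ gives (5). ∎
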